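# CoinFlip: Phase Transitions in the Cost of Private High-Dimensional Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax squared error for the mean or covariance of a Gaussian under $\rho$-zCDP, where neighboring datasets differ by replacing one record. With $n$ samples and $p$ parameters, write this error as $p/n+Cp^2/(n^2\rho)$. An ideally tuned CoinPress estimator has constant $2$. We let the dimension grow, assuming enough samples to localize the parameter and mild growth conditions. We prove that $C\ge 1/2-o(1)$, and we determine $C$ up to $o(1)$ whenever $n/p\to\infty$, $\rho\to\infty$, or $\rho\to0$. In the first two cases, $C$ is an explicit function of $\log(n/p)/\rho$, with three phases for the mean and two for the covariance. Where Gaussian noise alone is suboptimal, the optimum is attained by giving a few random records zero or negative weight. We do not determine $C$ for fixed $\rho$ and $n=O(p)$. We do show that, at every fixed $\rho$, the Gaussian mechanism loses a constant factor when $n=o(p)$.

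## 1 Introduction

Private estimators of a mean or covariance usually end in the same way: they clip the records to a ball, average them, and add Gaussian noise. Most of the design effort goes into finding a small ball. CoinPress, due to Biswas, Dong, Kamath, and Ullman [BDKU20], finds a nearly minimal one by repeatedly shrinking a private confidence region.

Its error rate is optimal up to logarithmic factors. However, [BDKU20] evaluate it by the ratio of private to non-private error, and this ratio depends on constants. Once the ball is tight, any further gain has to come from the final step. That step is calibrated to the *diameter* of the ball, because a record might be replaced by its antipode. Calibrating to the *radius* would divide the noise variance by four. We ask how much of this factor every estimator must pay.

### 1.1 Contributions

Write the minimax error as $p/n+Cp^2/(n^2\rho)$, and let
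$$\theta=\frac{\max\{0,\log(n/p)\}}{\rho}.$$
Under the high-dimensional assumptions of Section 1.2, if $n/p\to\infty$ or $\rho\to\infty$, then $C$ takes the following values up to $o(1)$.

| Range | Mean | Covariance | Optimal final step for the mean |
|---|---|---|---|
| $0\le\theta\le\frac12$ | $\frac1{2(1-\theta)}$ | $\frac1{2(1-\theta)}$ | discard a few records |
| $\frac12\le\theta\le1$ | $2\theta$ | $1$ | give a few records negative weight |
| $\theta\ge1$ | $2$ | $1$ | Gaussian noise alone |

The lower bounds apply to all zCDP estimators. CoinPress has constant $2$ for both problems. Its privacy term can therefore be reduced by a factor approaching four, and by no more. For the mean, it cannot be reduced at all once $n/d\to\infty$ and $n\ge de^{\rho}$.

When $n\rho\ll p$, the privacy term is the leading term of the error. When $n\rho\gg p$, it is of second order, and our formula says that privacy costs $(C+o(1))p/\rho$ samples.

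The transitions in the table require large $\rho$, but there is a gain at every privacy level. Our mechanism, CoinFlip, estimates a sum of $n\le d$ vectors in the unit ball of $\mathbb R^d$ without bias, and with less variance than the Gaussian mechanism, for every $\rho$. For $n\ll d$, the saving is about 17% at $\rho=1/2$, the main setting in the experiments of [BDKU20], and about 36% at $\rho=2$.

**Approach.** Suppose each record receives an unusual weight with probability $\eta$. An output that suggests one record can then also be explained by another record with the unusual weight. This explanation costs $\log(1/\eta)$ in privacy loss. The weights add little error as long as $\eta$ is somewhat below $p/n$.

The lower bound finds the same quantity in the geometry of the sample. In any direction, even one chosen after seeing the data, at most about $p$ records can lie far outside the Gaussian tails. So no accurate estimator can offer an alternative explanation with probability much above $p/n$.

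### 1.2 Problem Formulation

We observe $n$ independent samples in $\mathbb R^d$ from one of two models.

- **Mean.** The law is $N(\mu,I)$ with $\|\mu\|\le R$, and the loss is $\|\hat\mu-\mu\|^2$. Set $p=d$ and $G=2$.
- **Covariance.** The law is $N(0,\Sigma)$ with $I\preceq\Sigma\preceq KI$. The loss of a symmetric estimate is $\frac12\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2$. Set $p=d(d+1)/2$ and $G=1$.

The empirical estimator has expected loss $p/n$ in both models. Define $C$ by
$$\inf_{\rho\text{-zCDP estimators}}\ \sup_{\text{parameters}}\ \mathbb E[\text{loss}]=\frac pn+C\,\frac{p^2}{n^2\rho}.$$

Suppose CoinPress spends almost all of its budget on the last round and clips at radius $(1+o(1))\sqrt d$. Its noise then gives constant $2$ in both models. (We read $\rho_s^2$ as $\rho_s$ in the noise variance of its covariance step.) For covariance, the standard device of halving the off-diagonal noise variance gives constant $1$. Thus $G$ is the constant of the properly calibrated Gaussian mechanism.

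All limits are as $d\to\infty$, and $n,\rho,R,K$ may depend on $d$. We assume throughout that
$$\begin{aligned}
\text{mean:}&\quad R\ge2\sqrt d,&& n^2\rho/(d\log R)\to\infty,&&(1+\rho)\log(nR)=o(d);\\
\text{covariance:}&\quad K\ge2,&& n^2\rho/(d^3\log K)\to\infty,&&(1+\rho)\log(nK)=o(d).
\end{aligned}\tag{A}$$
The middle conditions say that $n$ dominates the localization terms in the sample bounds of [BDKU20]. Let
$$F(\theta)=\begin{cases}\dfrac1{2(1-\theta)},&0\le\theta\le1/2,\\[2mm] 2\theta,&\theta\ge1/2.\end{cases}$$

**Theorem 1.1.** *Assume (A). In both models, $1/2-o(1)\le C\le G+o(1)$. Moreover:*

1. *If $n/p\to\infty$ or $\rho\to\infty$, then $C=\min\{G,F(\theta)\}+o(1)$.*
2. *If $\rho\to0$, then $C\to G$.*
3. *If $\rho$ is fixed and $n=o(p)$, then $\limsup C<G$. For the mean, $n\le p$ suffices.*

### 1.3 Related Work

Our estimator uses the localization stage of CoinPress, which builds on [KV18, KLSU19]. Lower bounds that are tight up to constant or logarithmic factors come from fingerprinting and score attacks [BUV14, KLSU19, CWZ21, KMS22, Nar23, PH24]. We take the inverse Wishart prior from Narayanan [Nar23]. Our bounds $C\ge1/2-o(1)$ and, for $\rho\to0$, $C\ge G-o(1)$ are score attacks with the constants tracked. The lower bounds in part 1 also use the distribution and tails of data-dependent projections, a theme of projection pursuit [DF84, BKN18].

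The closest results on constants concern additive noise. Dong, Su, and Zhang [DSZ21] prove that Gaussian noise is asymptotically optimal within a broad class. Wei, Bienstock, and Polychroniadou [WBP26] prove its high-dimensional optimality among additive mechanisms under $(\varepsilon,\delta)$-DP with small $\delta$. Our perturbation depends on the data, so these theorems do not cover it.

Discarding records is Poisson subsampling [BBG18], whose antipodal pair under replacement appears in the accounting literature [KJH20, LRKS24]. Flipping signs is a form of randomized response [War65]. For a single record, the optimal pure-DP randomizer is already non-additive [AFT22]. Our contribution is to show when random weights lower the minimax error of central estimation, and that they are then optimal in the regimes of part 1.

## 2 Preliminaries

Let $D_\alpha$ denote Rényi divergence, so that $e^{(\alpha-1)D_\alpha(P\|Q)}=\int (dP)^\alpha(dQ)^{1-\alpha}$.

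**Definition 2.1** ([BS16]). An algorithm $M$ is $\rho$-zCDP if $D_\alpha(M(X)\|M(X'))\le\rho\alpha$ for all $\alpha>1$ and all datasets $X,X'$ of size $n$ that differ in one entry.

**Lemma 2.2** ([BS16, vEH14]). *The parameters of zCDP add under adaptive composition. For $\alpha>1$:*

- *$D_\alpha$ does not increase under post-processing, and $e^{(\alpha-1)D_\alpha}$ is jointly convex.*
- *$D_\alpha(N(y,s^2I)\|N(y',s^2I))=\alpha\|y-y'\|^2/(2s^2)$.*
- *KL divergence is at most $D_\alpha$, and is jointly lower semicontinuous under weak convergence.*

The definition of $D_\alpha$ also gives
$$Q\ge\eta Q'\quad\Longrightarrow\quad D_\alpha(P\|Q)\le D_\alpha(P\|Q')+\log(1/\eta).\tag{1}$$

Let $\mathcal H$ be $\mathbb R^d$ for the mean, and the symmetric matrices with the Frobenius inner product for the covariance. It has dimension $p$, and $\|\cdot\|$ denotes its norm.

We call a quantity *negligible* if it is $e^{-\Omega(d)}$. By (A), it stays negligible when multiplied by a polynomial in $n,d,\rho^{\pm1}$ and $R$ or $K$. Assumption (A) also gives $\rho=o(d)$ and $n\to\infty$, and for covariance it gives $n/d\to\infty$.

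To *cap* an estimate is to replace it by $0$ if its norm exceeds $2R$ (mean) or $2K\sqrt d$ (covariance). By the triangle inequality, capping never increases the loss at an allowed parameter.

## 3 New Algorithms for Gaussian Estimation

We first describe a mechanism for sums, and then use it as the last step of an estimator. The proofs are in Appendix A.

### 3.1 Private Sums with Random Weights

> **Algorithm 1: CoinFlip**
>
> **Input:** $z_1,\dots,z_n$ in the unit ball of $\mathcal H$; $s>0$, $\eta\in[0,1/2)$, $\lambda\in[0,1]$.
>
> 1. Draw independent weights $w_i$, equal to $-\lambda$ with probability $\eta$ and to $1$ otherwise. Let $\bar w=\mathbb Ew_i$.
> 2. Draw a standard Gaussian $Y\in\mathcal H$.
> 3. **Return** $(\sum_iw_iz_i+sY)/\bar w$.

The output is unbiased for $\sum_i z_i$, and its mean squared error is at most
$$\frac{ps^2+n\operatorname{Var}(w_1)}{\bar w^2}.\tag{2}$$
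Our first privacy bound is the one we use for large $\rho$.

**Lemma 3.1.** *For $\eta>0$, CoinFlip is $\rho$-zCDP with*
$$\rho=\frac{1+\lambda}{2s^2}+\frac{\log(1/\eta)}{1+\lambda}+\log\frac1{1-\eta}.$$

For fixed $\rho$ we need a finer calculation.

**Lemma 3.2.** *Let $\lambda=0$.*

*(a) For $r>0$, the choices $\eta=1/(1+e^r)$ and $s^2=1/(2r)$ give $\rho$-zCDP with $\rho=2r/(1+e^{-r})$.*

*(b) Suppose all possible inputs have nonnegative inner products. For each $\rho_0>0$ there are $\delta,\eta_0>0$ such that CoinFlip is $(1-(2+\delta)\eta)s^{-2}$-zCDP whenever $\eta\le\eta_0$ and $s^{-2}\in[\rho_0/2,2\rho_0]$.*

With the choices in (a), the bound (2) equals
$$\frac p\rho\Big(1+e^{-r}\big(1+\tfrac{n\rho}p\big)\Big).\tag{3}$$
This is below the Gaussian mechanism's $2p/\rho$ exactly when $n/p<\sinh(r)/r$. In particular, it is smaller whenever $n\le p$.

### 3.2 Private Mean and Covariance Estimation

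Fix a small $\varepsilon>0$ and let $\gamma=(1+\varepsilon)\sqrt d$. The following lemma is the CoinPress iteration in the form that we need.

**Lemma 3.3.** *Under (A), there is an $\varepsilon\rho$-zCDP algorithm that, except with negligible probability, returns:*

- *for the mean, a point $x_0$ with $\|X_i-x_0\|\le\gamma$ for all $i$;*
- *for the covariance, a matrix $U$ with $\Sigma\preceq U\preceq(1+\varepsilon)\Sigma$ and $\|U^{-1/2}X_i\|\le\gamma$ for all $i$.*

> **Algorithm 2: Estimation with CoinFlip**
>
> 1. Obtain $x_0$ or $U$ from Lemma 3.3.
> 2. Let $y_i$ be the projection onto the unit ball of $(X_i-x_0)/\gamma$ or $U^{-1/2}X_i/\gamma$, respectively.
> 3. Run CoinFlip with budget $(1-\varepsilon)\rho$ on $z_i=y_i$ or $z_i=y_iy_i^T$. Call the output $Z$.
> 4. Cap and **return** $x_0+\gamma Z/n$ or $\gamma^2U^{1/2}ZU^{1/2}/n$.

Tuning the weights gives our upper bounds.

**Theorem 3.4.** *Under (A), Algorithm 2 gives the following.*

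1. *Always, $C\le G+o(1)$.*
2. *If $\rho\to\infty$ and $\theta\to\theta_*\in[0,1]$, then $C\le F(\theta_*)+o(1)$.*
3. *Let $\rho=2r/(1+e^{-r})$ be fixed. For the mean with $n=O(p)$, we have $C\le1+e^{-r}(1+n\rho/p)+o(1)$. For the covariance with $n=o(p)$, we have $\limsup C<1$.*

## 4 Lower Bounds for Gaussian Estimation

We turn an arbitrary estimator into a private view of a single record. The proofs are in Appendix B.

Let $g_i=X_i-\mu$ or $g_i=\Sigma^{-1/2}X_i$ be the standardized samples. Put $\phi(x)=x$ for the mean, and $\phi(x)=(xx^T-I)/\sqrt2$ for the covariance. In both cases $\phi(g_i)$ has mean zero and identity covariance in $\mathcal H$. Let $J\in[n]$ be an independent uniform index, and write $g=g_J$.

**Lemma 4.1.** *Assume (A). For every $\rho$-zCDP estimator there is a random $W\in\mathcal H$, with $(W,g_1,\dots,g_n)$ independent of $J$, that has the following properties. Put $v=\mathbb E\|W\|^2$ and $V=W+\phi(g)/p$.*

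1. *The worst-case expected loss is at least $\frac pn+\big((1-o(1))\rho v-o(1)\big)\frac{p^2}{n^2\rho}$.*
2. *We have $|\mathbb E\langle W,\phi(g)\rangle|\le o(1)\sqrt{\rho v}$. Each fixed moment of $\|W\|$ is at most polynomial in $n,d$.*
3. *The laws $P_x$ of $V$ given $g=x$ satisfy $D_\alpha(P_x\|P_{x'})\le\rho\alpha$ for all $x,x'$ and $\alpha>1$.*

Here $W$ is the rescaled difference between the estimator and the non-private Bayes estimator. When $n\gg p$, the correlation $\langle V,\phi(g)\rangle$ is centered near $1$. For a replacement record whose correlation with $g$ is $c$, it is centered near $c$.

If $V$ is short, both correlations are concentrated. Privacy nevertheless forces them to trade places with probability at least about $e^{-\rho}$. We bound this probability from above and optimize over $c$. In the middle phase for the mean, the hardest replacement has $c=1-2\theta$, so it is neither independent nor antipodal.

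**Theorem 4.2.** *Assume (A).*

1. *If $\rho\to0$, then $C\ge G-o(1)$.*
2. *If $\liminf\rho>0$, then $C\ge1/2-o(1)$.*
3. *If $\rho\to\rho_*\in(0,\infty)$ and $n/p\to\infty$, then $C\ge G-o(1)$.*
4. *If $\rho\to\infty$ and $\theta\to\theta_*\in(0,\infty]$, then $C\ge\min\{G,F(\theta_*)\}-o(1)$.*

Theorem 1.1 follows from Theorems 3.4 and 4.2 and the observation after (3), by passing to subsequences on which $\rho$ and $\theta$ converge in $[0,\infty]$. For part 1, note that $F(0)=1/2$, and that $\theta\to\infty$ if $\rho$ is bounded and $n/p\to\infty$.

## 5 Conclusions

Under (A), we determined the constant in the privacy cost of Gaussian mean and covariance estimation outside one window. The largest possible improvement over the privacy term of CoinPress is a factor of four, and two-valued random weights suffice to approach it.

The window $\rho=\Theta(1)$, $n=O(p)$ remains open. We showed that Gaussian noise is suboptimal in part of it, but our bounds there do not match. Our minimax results are asymptotic, and we have not evaluated the estimators experimentally.

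## A Missing Proofs from Section 3

Suppose one input of CoinFlip changes from $z$ to $z'$. The other records contribute an independent summand. By post-processing, it suffices to compare the laws $P$ of $w_1z+sY$ and $Q$ of $w_1z'+sY$.

### A.1 Proof of Lemma 3.1

By convexity, it is enough to bound $D=D_\alpha(N(y,s^2I)\|Q)$ for $\|y\|\le1$. Applying (1) to each component of $Q$ gives
$$D\le\frac{\alpha\|y-z'\|^2}{2s^2}+\log\frac1{1-\eta},\qquad D\le\frac{\alpha\|y+\lambda z'\|^2}{2s^2}+\log\frac1\eta.$$
Average these with weights $\lambda/(1+\lambda)$ and $1/(1+\lambda)$. The cross terms cancel:
$$\frac{\lambda\|y-z'\|^2+\|y+\lambda z'\|^2}{1+\lambda}=\|y\|^2+\lambda\|z'\|^2\le1+\lambda.$$
The lemma follows because $\alpha>1$. ∎

### A.2 Proof of Lemma 3.2

Append two coordinates, using one to extend $z$ to a unit vector and the other to extend $z'$. This preserves $c=\langle z,z'\rangle$, and the original outputs are marginals of the new ones.

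Put $m=1/s$, $L_0(t)=e^{mt-m^2/2}$ and $L=\eta+(1-\eta)L_0$. Taking densities relative to $N(0,s^2I)$ gives
$$e^{(\alpha-1)D_\alpha(P\|Q)}\le\mathbb E\big[L(\zeta)^\alpha L(\zeta')^{1-\alpha}\big],\tag{4}$$
where $\zeta,\zeta'$ are standard normals with correlation $c$. By Gaussian integration by parts, the derivative of the right side in $c$ is $\mathbb E[(L^\alpha)'(\zeta)\,(L^{1-\alpha})'(\zeta')]\le0$. So we may take $c=-1$ in (a) and $c=0$ in (b).

**(a)** Here $m^2=2r$ and $L(t)=\eta(1+e^{mt})$, so $L(t)/L(-t)=e^{mt}$. The right side of (4) equals
$$\eta\big(e^{r(\alpha-1)^2}+e^{r\alpha^2}\big)=e^{r\alpha(\alpha-1)}\,\frac{\cosh(r(\alpha-\frac12))}{\cosh(r/2)}.$$
The function $x\mapsto\log\cosh(r\sqrt x)$ is concave, and its derivative at $x=1/4$ is $r\tanh(r/2)$. Since $(\alpha-\frac12)^2=\frac14+\alpha(\alpha-1)$, we obtain
$$D_\alpha(P\|Q)\le\alpha r\big(1+\tanh(r/2)\big)=\frac{2r\alpha}{1+e^{-r}}.$$

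**(b)** We must bound
$$H(\alpha,\eta)=\frac{\log\mathbb EL(\zeta)^\alpha+\log\mathbb EL(\zeta)^{1-\alpha}}{\alpha(\alpha-1)}.$$
Let $\alpha_0=1+44/\rho_0$. We use the identity $\mathbb EL_0(\zeta)^a=e^{a(a-1)m^2/2}$, valid for all real $a$.

First let $\alpha\le\alpha_0$. We have $L_0/2\le L\le1+L_0$, so by dominated convergence the numerator is smooth in $(\alpha,\eta,m)$, up to $\eta=0$. It vanishes at $\alpha=1$, so $H$ is smooth as well. We have $H(\alpha,0)=m^2$ and
$$\partial_\eta H(\alpha,0)=-m^2\int_0^1\big(e^{-t(\alpha-1)m^2}+e^{t\alpha m^2}\big)dt\le-m^2\Big(2+\frac{m^2}2\Big),$$
because the integrand is at least $2e^{tm^2/2}$. Hence $H\le m^2(1-(2+\rho_0/4)\eta)+O(\eta^2)$, uniformly in $\alpha\le\alpha_0$ and in the allowed $m$.

Now let $\alpha>\alpha_0$ and $t=6\eta<1$. Convexity gives $\log\mathbb EL^\alpha\le\alpha(\alpha-1)m^2/2$. Weighted AM–GM gives
$$L\ge\Big(\frac{(1-\eta)L_0}{1-t}\Big)^{1-t}\Big(\frac\eta t\Big)^t\ge6^{-t}L_0^{1-t}.$$
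Therefore $\log\mathbb EL^{1-\alpha}\le(\alpha-1)\big(t\log6+\alpha(1-t)m^2/2\big)$, and
$$H\le m^2(1-3\eta)+11\eta/\alpha\le m^2(1-\tfrac52\eta).$$
Take $\delta=\min\{\rho_0/8,1/2\}$ and $\eta_0$ small enough. ∎

### A.3 Proof of Lemma 3.3

Use $t=1+\lceil\log R\rceil$ or $t=1+\lceil\log K\rceil$ rounds of the Gaussian mechanism, each with budget $\varepsilon\rho/t$. Let $g_i$ be the standardized samples. By Fact C.1, the following hold except with negligible probability:

- Every $\|g_i\|$ is at most $(1+\varepsilon/2)\sqrt d$, and their average vector has norm at most $2\sqrt{d/n}$.
- For covariance, $\|\frac1n\sum_i g_ig_i^T-I\|_{\rm op}=O(\sqrt{d/n})$.
- Each round's standard Gaussian noise has norm $O(\sqrt d)$, using the operator norm for matrices.

*Mean.* Start from center $0$ and radius $R_0=R$. Given a center within $R_j$ of $\mu$, clip the data at distance $R_j+2\sqrt d$ from it, and take the noisy average as the next center. No record is moved. The new center is within $R_{j+1}=\tau(R_j+\sqrt d)$ of $\mu$, for a deterministic
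$$\tau=O\big(\sqrt{dt/(\varepsilon\rho)}/n+n^{-1/2}\big)=o(1).$$
Thus $R_t=o(\sqrt d)$, which proves the claim.

*Covariance.* Start from $U_0=KI$. Given $U_j\succeq\Sigma$, clip the vectors $U_j^{-1/2}X_i$ at norm $2\sqrt d$, and release their noisy second moment $Z_j$. No record is moved, and $\|Z_j-U_j^{-1/2}\Sigma U_j^{-1/2}\|_{\rm op}\le\tau$ for a deterministic
$$\tau=O\big(\sqrt{d^3t/(\varepsilon\rho)}/n+\sqrt{d/n}\big)=o(1).$$
Set $U_{j+1}=U_j^{1/2}(Z_j+\tau I)U_j^{1/2}$, keeping $U_j$ if this is not positive definite. On the event above, $\Sigma\preceq U_{j+1}\preceq\Sigma+2\tau U_j$. Hence
$$U_t\preceq\frac{\Sigma}{1-2\tau}+(2\tau)^tKI\preceq(1+o(1))\Sigma.\qquad∎$$

### A.4 Proof of Theorem 3.4

Privacy follows by composition. When localization succeeds, the uncapped output is the empirical estimator plus an error with conditional mean zero. When it fails, capping makes the contribution to the expected loss negligible. The loss is quadratic, so (2) gives
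$$C\le(1+O(\varepsilon))\,\frac{\rho}{\bar w^2}\Big(s^2+\frac np\operatorname{Var}(w_1)\Big)+o(1).\tag{5}$$
In each part we let $\varepsilon\to0$ after $d\to\infty$.

1. The covariance inputs $y_iy_i^T$ have nonnegative inner products. So $\|z-z'\|^2\le2G$ in both models. Take $\eta=0$ and $s^2=G/((1-\varepsilon)\rho)$.

2. Take $\eta=\rho^{-2}\min\{1,p/n\}$ and $\lambda=\max\{0,2\theta_*-1\}$. Then $\bar w\to1$ and $\rho(n/p)\operatorname{Var}(w_1)\le4/\rho$. Also $\log(1/\eta)=(\theta_*+o(1))\rho$. By Lemma 3.1, we can choose $s$ with
$$\frac{1+\lambda}{2\rho s^2}=1-\varepsilon-\frac{\theta_*}{1+\lambda}+o(1).$$
This gives $\rho s^2=F(\theta_*)+O(\varepsilon)+o(1)$.

3. For the mean, use Lemma 3.2(a), formula (3), and the continuity of $r$ in $\rho$. For the covariance, use Lemma 3.2(b) with $\rho_0=\rho$, a small fixed $\eta>0$, and $s^2=(1-(2+\delta)\eta)/((1-\varepsilon)\rho)$. Then (5) gives
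$$\limsup C\le\frac{1-(2+\delta)\eta}{(1-\eta)^2}<1.\qquad∎$$

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

We may shrink the parameter set to $R=2\sqrt d$ or $K=2$, and cap the estimator $M$. Write $\mathcal E(a)=a-\mu$ or $\mathcal E(a)=(\Sigma^{-1/2}a\Sigma^{-1/2}-I)/\sqrt2$, so that the loss of $a$ is $\|\mathcal E(a)\|^2$. We choose a prior, a number $n_0$, and a non-private estimator $b$, writing $\beta=1/(n+n_0)$.

- *Mean.* Take $\mu\sim N(0,I)$ and $n_0=1$. Put $b=\beta\sum_iX_i$ and $\xi=-\mu$.
- *Covariance.* Let $k=100d$ and $n_0=k+d+1$. Take $\frac32k\Sigma^{-1}$ to be standard Wishart with $k$ degrees of freedom. Put $T=\frac32kI+\sum_iX_iX_i^T$, $b=\beta T$, and $\xi=(\frac32k\Sigma^{-1}-n_0I)/\sqrt2$.

By Fact C.1, the prior leaves the parameter set with negligible probability. The loss of the capped estimator has polynomially bounded moments under the prior. So its worst-case expected loss is at least its Bayes risk, up to a negligible term.

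A standard Wishart matrix with $k'$ degrees of freedom has mean $k'I$, and its square has mean $k'(k'+d+1)I$. Using this, in both models
$$\mathcal E(b)=\beta\Big(\xi+\sum_i\phi(g_i)\Big),\qquad\mathbb E\|\xi\|^2=pn_0,\qquad\mathbb E\|\mathcal E(b)\|^2=\beta p.$$

Define $W=(\mathcal E(M)-\mathcal E(b))/(\beta p)$. We claim that
$$\mathbb E\langle W,\mathcal E(b)\rangle=0.\tag{6}$$
Given the data $X$, the output $M$ is independent of the parameter. For the mean, (6) holds because $b$ is the posterior mean. For the covariance, the posterior law of $T^{1/2}\Sigma^{-1}T^{1/2}$ is standard Wishart with $k+n$ degrees of freedom. The moment formulas give $\mathbb E[\Sigma^{-1}b\Sigma^{-1}-\Sigma^{-1}\mid X]=0$. Taking the inner product with $M-b$ proves (6).

By (6), the Bayes risk of $M$ is $\beta p+\beta^2p^2v$. We have $\beta p\ge p/n-pn_0/n^2$, and (A) gives $n_0=o(n)$ and $n_0\rho=o(p)$. This proves part 1.

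Equation (6) also gives
$$|\mathbb E\langle W,\phi(g)\rangle|=\frac{|\mathbb E\langle W,\xi\rangle|}n\le\sqrt{\rho v}\,\sqrt{\frac{pn_0}{n^2\rho}}.$$
The last factor tends to zero by (A). The moment bound follows from capping, so part 2 holds.

Finally,
$$V=\frac1{\beta p}\Big(\mathcal E(M)-\beta\xi-\beta\sum_{i\ne J}\phi(g_i)\Big).$$
Condition on the parameter, on $J$, and on the other samples. These are jointly independent of $g$. Now $V$ is a fixed function of $M$, and changing $g$ replaces one record. Post-processing and convexity prove part 3. ∎

### B.2 Tools for the Proof of Theorem 4.2

We may assume $\rho v\le3$, since otherwise Lemma 4.1 already gives every claimed bound. As $\sqrt{\rho\,\mathbb E\|V\|^2}\le\sqrt{\rho v}+\sqrt{\rho/p}$, it suffices to bound $\rho\,\mathbb E\|V\|^2$ from below.

**Replacement records.** For $c\in[1-G,0]$, let $g'=cg+\sqrt{1-c^2}\,h$, where $h$ is a fresh standard Gaussian. In particular, $c=0$ for the covariance. In both models $\mathbb E[\phi(g')\mid g,V]=c\phi(g)$. The pair $(g,g')$ is exchangeable, so Lemma 4.1(3) gives
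$$D_\alpha\big(\operatorname{Law}(V,g,g')\,\big\|\,\operatorname{Law}(V,g',g)\big)\le\rho\alpha.\tag{7}$$

**Flat directions.** For the rest of this subsection, assume $\liminf\rho>0$. Quadratic forms with large eigenvalues do not have Gaussian tails, so for the covariance we truncate the eigenvalues. Choose $\omega\to0$ slowly enough that
$$\frac{\rho\log n}d+\frac dn=o(\omega^2),$$
and put $\kappa=\omega/\rho$. Call a matrix *flat* if its operator norm is at most $\kappa$. Fix an odd $C^1$ function $f$ with $0\le f'\le1$, $|f|\le\kappa$, and $f(x)=x$ for $|x|\le\kappa/2$. We apply $f$ to matrices through their eigenvalues. For the mean, every vector is flat and $f$ is the identity.

Put $A=f(W)$ and $B=f(V)$. Then $\|A\|\le\|W\|$ and $\|B\|\le\|V\|$, and Fact C.4 gives $\|A-B\|\le\|\phi(g)\|/p$. By Fact C.2, uniformly over flat $a$ and $|t|\le4\rho$,
$$\mathbb Ee^{t\langle a,\phi(g)\rangle}\le e^{(1+o(1))t^2\|a\|^2/2}.\tag{8}$$

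The first lemma says that truncation preserves the trace left by a record.

**Lemma B.1.** *Let $\Delta=\langle B-A,\phi(g)\rangle$. Then $\Delta\ge0$. For fixed $\Lambda,\varepsilon>0$, the probability*
$$\Pr\big[\rho\|W\|^2\le\Lambda,\ |\Delta-1|>\varepsilon\big]$$
*is negligible for the mean, and at most $d/n$ plus a negligible term for the covariance. In particular, $\Delta\to1$ in probability.*

*Proof.* Write $\phi=\phi(g)$. By Fact C.1, $\|\phi\|^2/p$ is within $\varepsilon/2$ of $1$ except with negligible probability. For the mean, $\Delta=\|\phi\|^2/p$, so we are done.

For the covariance, let $W_t=W+t\phi/p$, with eigenvalues $\ell_j$. In an eigenbasis of $W_t$, Fact C.4 gives
$$\frac d{dt}\langle f(W_t),\phi\rangle=\frac1p\sum_{j,k}f[\ell_j,\ell_k]\,\phi_{jk}^2.$$
The coefficients lie in $[0,1]$, and they equal $1$ when $|\ell_j|,|\ell_k|\le\kappa/2$. Hence $\Delta\ge0$ and
$$0\le\frac{\|\phi\|^2}p-\Delta\le\frac8{p\kappa^2}\max_{0\le t\le1}\|W_t\phi\|_F^2.\tag{9}$$

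By Fact C.1 and a union bound, except with negligible probability, every matrix formed from $d$ of the samples $g_i$ has squared operator norm at most $16d\log n$. In that case, fewer than $d$ indices satisfy $\|Wg_i\|^2>16\|W\|^2\log n$. Suppose $J$ is not one of them, $\|g\|\le2\sqrt d$, and $\rho\|W\|^2\le\Lambda$. Then
$$\|W_t\phi\|_F\le\|Wg\|\|g\|+\|W\|+\|\phi\|^2/p=O\big(\sqrt{d\log n/\rho}\big).$$
So the right side of (9) is $O(\rho\log n/(d\omega^2))=o(1)$. The last claim of the lemma follows from Markov's inequality and $\rho v\le3$. ∎

The second lemma limits the number of outliers in a data-dependent direction.

**Lemma B.2.** *Fix $\varepsilon\in(0,1/3)$. For large $d$, all $u\in(0,2]$, and all $s^2\ge1/(2\rho)$,*
$$\Pr\big[\|A\|\le s,\ |\langle A,\phi(g)\rangle|\ge u\big]\le\frac{2p}n+\frac{6e^2}\varepsilon q+e^{-p},\qquad q=e^{-(1-3\varepsilon)u^2/(2s^2)}.$$

*Proof.* Let $\mathcal K$ be the symmetric convex body of flat elements with norm at most $s$. The volume argument gives a set $\mathcal N\subset\mathcal K$ of size at most $(3/\varepsilon)^p$ with $\mathcal K\subset\mathcal N+\varepsilon\mathcal K$. Thus $\max_{a\in\mathcal N}\langle a,y\rangle\ge(1-\varepsilon)\max_{a\in\mathcal K}\langle a,y\rangle$ for every $y$.

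Let $k=\lceil\max\{p,3e^2nq/\varepsilon\}\rceil$. Suppose some $a\in\mathcal K$ has $\langle a,\phi(g_i)\rangle\ge u$ for $k$ indices. Then some element of $\mathcal N$ has inner product at least $(1-\varepsilon)ku$ with the sum of those $k$ vectors. For a fixed element and fixed indices, (8) with $t=u/s^2$ bounds the probability of this by $q^k$. The union bound is at most
$$(3/\varepsilon)^p(enq/k)^k\le e^{-p}.$$
Outside this event, each of the two tails contains at most $k-1$ indices, simultaneously for all $a\in\mathcal K$. The lemma follows because $J$ is uniform and independent. ∎

From now on, write $S=\langle B,\phi(g)\rangle=\Delta+\langle A,\phi(g)\rangle$ and $S'=\langle B,\phi(g')\rangle$.

### B.3 Proof of Theorem 4.2

**Part 1.** Take $c=1-G$. Let $\bar P$ be the law of $V$, and let $L_x=dP_x/d\bar P$. Write $\mathbb E_0$ for expectation with $V\sim\bar P$ independent of $(g,g')$.

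Lemma 4.1(2) gives $\mathbb E\langle V,\phi(g)\rangle=1+o(1)$. By exchangeability and Cauchy–Schwarz,
$$\begin{aligned}
G+o(1)&=\mathbb E\langle V,\phi(g)-\phi(g')\rangle\\
&=\tfrac12\mathbb E_0\big[(L_g-L_{g'})\langle V,\phi(g)-\phi(g')\rangle\big]\\
&\le\tfrac12\sqrt{\mathbb E_0(L_g-L_{g'})^2}\,\sqrt{2G\,\mathbb E\|V\|^2}.
\end{aligned}$$

To bound the first factor, fix $\varepsilon>0$ and use $(x-y)^2\le\max\{x,y\}(x-y)\log(x/y)$. The event $\max\{L_g,L_{g'}\}\le1+\varepsilon$ contributes at most $2(1+\varepsilon)\rho$, since both KL divergences are at most $\rho$.

Convexity gives $\mathbb E_0L_g^\alpha\le e^{\rho\alpha^2}$. Taking $\alpha=\rho^{-1/2}$, the complementary event contributes at most $2e(1+\varepsilon)^{2-\alpha}=o(\rho)$. Thus $\mathbb E_0(L_g-L_{g'})^2\le(2+o(1))\rho$, and $\rho\,\mathbb E\|V\|^2\ge G-o(1)$.

**Part 2.** We first show that $\mathbb ES\ge1-o(1)$. Lemma B.1 gives $\mathbb E\Delta\ge1-o(1)$, and Lemma 4.1 gives $\mathbb E\langle W,\phi(g)\rangle=o(1)$.

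For the covariance we must also compare $A$ with $W$. The nuclear norm of $W-A$ is at most $2\|W\|^2/\kappa$. Averaging over $J$ gives
$$|\mathbb E\langle W-A,\phi(g)\rangle|\le\frac2\kappa\,\mathbb E\Big[\|W\|^2\,\Big\|\frac1n\sum_i\phi(g_i)\Big\|_{\rm op}\Big]=O\Big(\frac{\sqrt{d/n}}\omega\Big)+o(1)=o(1).$$
Here we used Fact C.1, together with the polynomial moment bounds on its exceptional event.

Now take $c=0$ and $t=2\rho$. By (8), for a suitable $o(1)$ term, the function $\psi(V,x)=t\langle B,\phi(x)\rangle-(1+o(1))t^2\|B\|^2/2$ satisfies $\mathbb Ee^{\psi(V,g')}\le1$. The Donsker–Varadhan inequality and (7) give $\mathbb E\psi(V,g)\le\rho$. That is,
$$2\,\mathbb ES-1\le(2+o(1))\rho\,\mathbb E\|B\|^2.$$
Hence $\rho\,\mathbb E\|V\|^2\ge1/2-o(1)$.

**Part 3.** Take $c=1-G$. Pass to a subsequence on which $\|A\|$ converges in distribution to some $\sigma\ge0$. We have $\|B\|-\|A\|\to0$ and $\Delta\to1$ in probability.

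Given $W$ and the samples, the law of $\langle A,\phi(g)\rangle$ is an empirical distribution of projections. By Fact C.3 and $n/p\to\infty$, these empirical distributions approach their population counterparts uniformly in the direction.

The population law of $\langle a,\phi(g_1)\rangle$ approaches $N(0,\|a\|^2)$ weakly, uniformly over flat $a$ of bounded norm. This is exact for the mean. For the covariance it follows from Lyapunov's central limit theorem, because $\kappa\to0$.

Finally, $S'=-S$ for the mean, and $g'$ is independent of everything else for the covariance. Consequently
$$(\|B\|,S,S')\ \Rightarrow\ (\sigma,\ 1+\sigma\zeta,\ c+\sigma\zeta'),$$
where $\zeta,\zeta'$ are standard normals with correlation $c$, independent of $\sigma$.

Given $\sigma$, swapping the last two coordinates changes the mean by $\pm(1-c)(1,-1)$. This is an eigenvector of their covariance, with eigenvalue $\sigma^2(1-c)$. The conditional KL divergence is therefore $G/\sigma^2$, which is infinite when $\sigma=0$. By (7), lower semicontinuity, and Jensen's inequality,
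$$\rho_*\ge\mathbb E[G/\sigma^2]\ge G/\mathbb E\sigma^2.$$
Since $\mathbb E\sigma^2\le\liminf\mathbb E\|V\|^2$, the claim follows.

**Part 4.** Fix $C_0\ne1$ with $1/2<C_0<\min\{G,F(\theta_*)\}$, and let $s^2=C_0/\rho$. It suffices to show that $\Pr[\|V\|\le s]\to0$. Suppose instead that this probability is at least $2\delta>0$ along a subsequence.

We first claim that, for each fixed $u\in(0,2]$,
$$\Pr\big[\|V\|\le s,\ |S-1|\ge u\big]\le\exp\Big(-\rho\min\Big\{\theta_*,\frac{u^2}{2C_0}\Big\}+o(\rho)\Big).\tag{10}$$
Fix a small $\varepsilon>0$. Since $\rho=o(d)$, outside a negligible event $\|V\|\le s$ implies $\|W\|\le(1+\varepsilon)s$. Lemma B.1 then gives $|\Delta-1|\le\varepsilon$, outside an event of probability at most $p/n$ plus a negligible term. Apply Lemma B.2 with radius $(1+\varepsilon)s$ and threshold $u-\varepsilon$. Since $p/n=e^{-\theta\rho}$, $\rho\to\infty$, and $\rho=o(d)$, letting $\varepsilon\to0$ proves (10).

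Now fix $c\in[1-G,0]$ and a new small $\varepsilon>0$. Consider the events
$$\begin{aligned}
E&=\{\|V\|\le s,\ |S-1|\le\varepsilon,\ |S'-c|\le\varepsilon\},\\
E'&=\{\|V\|\le s,\ |S-c|\le\varepsilon,\ |S'-1|\le\varepsilon\}.
\end{aligned}$$
Swapping $g$ and $g'$ exchanges them.

Given $(V,g)$ with $\|V\|\le s$, the variable $S'-cS$ has mean zero and variance at most $s^2\to0$. Together with (10), this gives $\Pr[E]\ge\delta$ for large $d$. Applying (7) with $\alpha=1+\rho^{-1/2}$,
$$\Pr[E']\ge\delta^{\alpha/(\alpha-1)}e^{-\rho\alpha}=e^{-\rho-o(\rho)}.\tag{11}$$

On $E'$ we have both $|S-1|\ge1-c-\varepsilon$ and $S'-cS\ge1-c^2-2\varepsilon$. The first condition is controlled by (10). For the second, when $\|V\|\le s$ and $|t|\le4\rho$,
$$\mathbb E\big[e^{t(S'-cS)}\mid V,g\big]\le e^{(1+o(1))(1-c^2)t^2s^2/2}.$$
This is a Gaussian calculation for the mean, and it is (8) for the covariance. Taking $t=1/s^2$ bounds the conditional probability of the second condition by $\exp(-\rho(1-c^2-4\varepsilon)/(2C_0)+o(\rho))$.

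Multiply the two bounds, compare with (11), and let $\varepsilon\to0$. We obtain
$$\min\Big\{\theta_*,\frac{(1-c)^2}{2C_0}\Big\}+\frac{1-c^2}{2C_0}\le1\qquad\text{for all }c\in[1-G,0].\tag{12}$$

If $C_0<1$, take $c=0$. The left side of (12) is $\min\{\theta_*+\frac1{2C_0},\frac1{C_0}\}$. This exceeds $1$ because $C_0<\min\{1,F(\theta_*)\}$.

If $C_0>1$, we are in the mean model. Choose $a$ with $C_0<a<\min\{2,2\theta_*\}$, and take $c=1-a$. The first term in (12) exceeds $a/2$. The second is $a(2-a)/(2C_0)>1-a/2$.

Both cases contradict (12). ∎

## C Concentration Inequalities and Standard Facts

Facts C.1 and C.3 are standard; see, for example, [Ver18].

**Fact C.1.** For $g\sim N(0,I_d)$ and $0<\varepsilon<1$, we have $\Pr[|\|g\|^2/d-1|>\varepsilon]\le2e^{-d\varepsilon^2/8}$. For $k\ge d$, the singular values of a $k\times d$ standard Gaussian matrix all lie within $\sqrt d+u$ of $\sqrt k$, except with probability $2e^{-u^2/2}$.

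**Fact C.2.** For $\zeta\sim N(0,1)$ and $|u|<1/2$,
$$\log\mathbb Ee^{u(\zeta^2-1)}=-u-\tfrac12\log(1-2u)\le\frac{u^2}{1-2|u|}.$$

**Fact C.3** (Vapnik–Chervonenkis). Let $P_n$ be the empirical law of $n$ independent samples from a distribution $P$ on $\mathbb R^p$. Then $\mathbb E\sup_H|P_n(H)-P(H)|=O(\sqrt{p/n})$, where $H$ ranges over half-spaces.

**Fact C.4** (Daleckii–Krein; [Bha97, Chapter V]). Let $f$ be $C^1$, and let $W$ be symmetric with eigenvalues $\ell_j$. In an eigenbasis of $W$, the derivative of $W\mapsto f(W)$ multiplies entry $(j,k)$ by $f[\ell_j,\ell_k]$. Here $f[x,y]=(f(x)-f(y))/(x-y)$ for $x\ne y$, and $f[x,x]=f'(x)$.
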